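\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Uniqueness for finite-state MFG with strong interaction]{A sharp uniqueness criterion for finite-state mean field games with strong interaction in the dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite-state mean field games with quadratic control cost in which a positive $C^1$ function $b$ of the current state and of the population distribution is added to the controlled jump rates. We prove that equilibria are unique on all horizons, for all sufficiently small Lipschitz costs, if and only if an exponent $\chi(b)$ is negative. By scaling, this is also the criterion for costs of bounded Lipschitz norm and large multiples of $b$. The exponent is the largest difference between the rate at which uncontrolled populations separate and the rate at which one player forgets its initial state. If $\chi(b)\ge0$, uniqueness fails even for some small, affine, strongly monotone costs, after an arbitrarily small change of $b$. If $\chi(b)>0$, costs of size $\eps$ first produce multiple equilibria on a horizon of order $\log(1/\eps)$. For an example of Cecchin, Di Persio and Fraccarolo with a constant rate added, we find the exact threshold for every number of states.
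\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}; see \cite{CD} for a general account. On a finite state space their equilibria solve a forward-backward system of ordinary differential equations. This system has solutions under weak hypotheses \cite{CF,GMS}.

Uniqueness holds on short horizons but can be lost on long ones \cite{BF}. Results valid on every horizon are mainly of two kinds. The first kind uses monotonicity \cite{LL,GMS,GMMZ}. The second asks that the coupling, or its non-monotone part, be weak compared with some source of forgetting, such as diffusion \cite{CP}, a confining drift \cite{CCDE} or a large discount \cite{CC}.

Less is known when the population enters the transition rates, which makes the Hamiltonian non-separable. Cecchin, Di Persio and Fraccarolo \cite{CDF} consider rates $\alpha_y+b(x,\mu)$, where $\alpha$ is the control. They prove uniqueness on every horizon when a weighted Lipschitz constant of $b$ is small compared with the strong monotonicity of the running cost. For entropy-regularised games, Yan, Ayd\i n and Ba\c sar \cite{YAB} obtain a contraction that does not depend on the horizon. It requires a discount larger than a multiple of the size and of the Lipschitz constant of the rates. Both results give sufficient conditions, and both need the interaction in the dynamics to be weak relative to another parameter.

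We ask what happens in the model of \cite{CDF} when this interaction is \emph{strong}. Suppose that $b$ is replaced by $\Lambda b$, with $\Lambda$ large. Players then forget their state quickly and have little reason to act. On the other hand, the population may amplify small actions quickly. Both effects grow linearly in $\Lambda$, so the outcome should depend on the shape of $b$ and not on its size.

For positive $C^1$ rates we show that the outcome is decided by one number $\chi(b)$, computed from the uncontrolled dynamics. Uniqueness holds on all horizons for large $\Lambda$, uniformly over bounded sets of Lipschitz costs, if and only if $\chi(b)<0$ (Theorem~\ref{thm:main}). No monotonicity or discount is needed, and the population may have several stable states. The criterion is unchanged if one admits only affine, strongly monotone costs but asks that uniqueness survive small changes of $b$. When $\chi(b)>0$ we locate the first horizon of non-uniqueness asymptotically, up to a factor of two (Theorem~\ref{thm:time}). For the example of \cite[Remark~1]{CDF} with a constant $\kappa>0$ added, we determine exactly which $\kappa$ satisfy the criterion (Theorem~\ref{thm:example}). We know of no earlier necessary and sufficient condition in this regime. Our results do not contain the theorem of \cite{CDF}, which allows $b$ to vanish and concerns the opposite regime.

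Several ideas are borrowed. The inequality $\chi(b)<0$ is a domination condition of the type used for invariant manifolds \cite{HPS}, and we exploit it by the backward induction on decoupling fields of \cite{Del}. The principle that a lack of domination can be exposed by small perturbations along one orbit comes from smooth dynamics \cite{Fra,Man,BV}. The main difficulty here is that very few perturbations are available: the dynamics are fixed and the costs do not depend on time. We overcome it by using the asymmetry of the Hamiltonian (Lemma~\ref{lem:trans}).

\subsection*{Outline of the paper}
Sections~\ref{sec:model} and~\ref{sec:ass} present the model and the exponent. Section~\ref{sec:uniq} states the criterion and proves that it is sufficient. Necessity is proved in Section~\ref{sec:non} for general costs and in Section~\ref{sec:mono} for monotone costs. Section~\ref{sec:exp} evaluates the exponent in examples, and Section~\ref{sec:concl} lists open questions.

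\section{Main Result}

\subsection{Model Setup}\label{sec:model}

Let $\Sigma=\{1,\dots,d\}$ with $d\ge2$, and let $\calP$ be the simplex of probability vectors on $\Sigma$. A player at $x$ jumps to $y\neq x$ at rate $\alpha_y+b(x,\mu)$, where $\alpha_y\ge0$ is its control. It pays the running cost $\frac12\sum_{y\ne x}\alpha_y^2+f(x,\mu)$ and the terminal cost $g(x,\mu)$. As in \cite{CDF}, the equilibria are the solutions of
\begin{equation}\label{eq:mfg}
\begin{cases}
-\dot u_x+\sum_y\big[\tfrac12(u_x-u_y)_+^2+b(x,\mu)(u_x-u_y)\big]=f(x,\mu),\\[2pt]
\dot\mu_x=\sum_y\big[\mu_y\big((u_y-u_x)_++b(y,\mu)\big)-\mu_x\big((u_x-u_y)_++b(x,\mu)\big)\big],\\[2pt]
u_x(T)=g(x,\mu(T)),\qquad \mu(0)=\mu_0.
\end{cases}
\end{equation}
For Lipschitz data a solution exists by Schauder's theorem. We call $(b,f,g)$ \emph{well posed} if the solution is unique for every $T>0$ and every $\mu_0\in\calP$.

We write $|\cdot|$ for Euclidean and operator norms. We regard $b,f,g$ as maps $\calP\to\R^d$ and set $\norm f=\max\{\sup|f|,\operatorname{Lip}f\}$. A cost is \emph{strongly monotone} if $\ip{f(\mu)-f(\mu')}{\mu-\mu'}\ge c|\mu-\mu'|^2$ for some $c>0$.

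Let $E=\{m\in\R^d:\sum_xm_x=0\}$, and let $\Pi$ be the orthogonal projection onto $E$. The mean of $u$ is determined by $\mu$ and $p=\Pi u$, so \eqref{eq:mfg} is equivalent to
\begin{equation}\label{eq:red}
\dot\mu=V(\mu)-J(\mu,p),\qquad -\dot p=B(\mu)p-N(p)+\Pi f(\mu),
\end{equation}
with $\mu(0)=\mu_0$ and $p(T)=\Pi g(\mu(T))$. Here
\begin{align*}
V(\mu)&=-d\,\Pi\big(\mu_xb(x,\mu)\big)_x,& J(\mu,p)_x&=\sum_y\big[\mu_x(p_x-p_y)_+-\mu_y(p_y-p_x)_+\big],\\
B(\mu)p&=-d\,\Pi\big(p_xb(x,\mu)\big)_x,& N(p)&=\Pi\Big(\tfrac12\sum_y(p_x-p_y)_+^2\Big)_x.
\end{align*}
The map $J(\mu,\cdot)$ is Lipschitz and positively homogeneous, but in general it is not linear. The slopes of $s\mapsto\mu_xs_+-\mu_ys_-$ are $\mu_x$ and $\mu_y$. Summing over pairs of states therefore gives
\begin{equation}\label{eq:Jmono}
\ip{J(\mu,p)-J(\mu,q)}{p-q}\ge d\,\big(\min_x\mu_x\big)\,|p-q|^2,\qquad p,q\in E.
\end{equation}

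\subsection{Assumptions}\label{sec:ass}

The following is in force throughout.

\begin{assumption}
The rate $b$ is $C^1$ on $\calP$, and $b\ge\kappa$ for some $\kappa>0$. The costs $f$ and $g$ are Lipschitz.
\end{assumption}

Let $\phi_t$ be the semiflow of $\dot\mu=V(\mu)$, which describes the uncontrolled population, and put $A=DV$. Define linear maps of $E$ by
\[
\dot\Phi_t(\mu)=A(\phi_t\mu)\Phi_t(\mu),\qquad \dot\Psi_t(\mu)=B(\phi_t\mu)\Psi_t(\mu),\qquad\Phi_0=\Psi_0=I.
\]
The map $\Phi_t$ propagates a perturbation of the population. The map $\Psi_t$ propagates the difference between the laws of two uncontrolled players in the same population. Since $B$ is symmetric on $E$ and $B\le-\kappa d$, we have $|\Psi_t|\le e^{-\kappa dt}$. Set
\[
a_t(\mu)=|\Phi_t(\mu)|\,|\Psi_t(\mu)|,\qquad M_t=\max_{\calP}a_t,\qquad \chi(b)=\lim_{t\to\infty}\frac1t\log M_t.
\]
The limit exists because $M_{t+s}\le M_tM_s$.

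Let $\nu$ be an ergodic invariant probability measure of $\phi$. By Kingman's theorem, $t^{-1}\log|\Phi_t|$ and $t^{-1}\log|\Psi_t|$ converge $\nu$-a.e.\ to constants $\lambda(\nu)$ and $-\gamma(\nu)$, with $\gamma(\nu)\ge\kappa d$. For a continuous subadditive cocycle over a semiflow on a compact metric space, the uniform growth rate is the supremum of the growth rates of the ergodic measures \cite{Sch}. The supremum is attained, since the mean growth rate is affine and upper semicontinuous in the measure. Thus
\begin{equation}\label{eq:var}
\chi(b)=\max_{\nu\text{ ergodic}}\big[\lambda(\nu)-\gamma(\nu)\big].
\end{equation}

Finally, $V(\mu)_x\ge\kappa-d\mu_x\max b$. Hence the set
\[
\calK=\{\mu\in\calP:\min_x\mu_x\ge\kappa/(2d\max b)\}
\]
is forward invariant, and every invariant measure is supported in its interior.

\subsection{Uniqueness Result}\label{sec:uniq}

\begin{theorem}\label{thm:main}
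For a positive $C^1$ rate $b$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\chi(b)<0$.
\item[(ii)] There is $\eps>0$ such that $(b,f,g)$ is well posed whenever $\norm f,\norm g\le\eps$.
\item[(iii)] For every $R>0$ there is $\Lambda_0$ such that $(\Lambda b,f,g)$ is well posed whenever $\Lambda\ge\Lambda_0$ and $\norm f,\norm g\le R$.
\item[(iv)] There is $\eps\in(0,\kappa)$ such that $(\tilde b,f,g)$ is well posed for all $C^1$ rates with $\norm{\tilde b-b}\le\eps$ and all affine, strongly monotone costs with $\norm f,\norm g\le\eps$.
\end{enumerate}
\end{theorem}

Let $T_\eps$ be the infimum of the horizons on which \eqref{eq:mfg} has two solutions for some $\mu_0$ and some costs with $\norm f,\norm g\le\eps$.

\begin{theorem}\label{thm:time}
If $b$ is a positive $C^1$ rate with $\chi(b)>0$, then
\[
\frac1{\chi(b)}\le\liminf_{\eps\to0}\frac{T_\eps}{\log(1/\eps)}\le\limsup_{\eps\to0}\frac{T_\eps}{\log(1/\eps)}\le\frac2{\chi(b)}.
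\]
\end{theorem}

The substitution $(u,\mu)\mapsto(\Lambda^{-1}u(\cdot/\Lambda),\mu(\cdot/\Lambda))$ turns the data $(\Lambda b,f,g,T)$ into $(b,\Lambda^{-2}f,\Lambda^{-1}g,\Lambda T)$. Hence (ii) and (iii) are equivalent.

\begin{proof}[Proof that (i) implies (ii) and (iv), and of the lower bound in Theorem~\ref{thm:time}]
Consider data $(\tilde b,f,g)$ with $\norm{\tilde b-b},\norm f,\norm g\le\eps\le\kappa/2$. The symbols $V,A,B,\phi$ still refer to $b$.

\emph{Step 1: a gradient bound.} The following estimate is stated in \cite[Corollary~1]{CDF}; we derive it from the maximum principle. Write $\osc u=\max_xu_x-\min_xu_x$. In the first equation of \eqref{eq:mfg}, the quadratic term is nonnegative at a maximum of $u$ and vanishes at a minimum. Since $\tilde b\ge\kappa/2$,
\[
-\frac{d}{dt}\osc u\le-\frac{\kappa d}{2}\osc u+2\eps\qquad\text{for a.e. }t.
\]
With $C_0=\max\{2,4/(\kappa d)\}$, the bound $\osc u\le C_0\eps$ therefore propagates backwards in time.

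\emph{Step 2: one time block.} Fix $\tau>0$. We claim that there are $\delta_0,C_1>0$, depending only on $b$ and $\tau$, with the following property. Let $\eps\le\delta\le\delta_0$, and let $G:\calP\to E$ be $\delta$-Lipschitz with $\osc G\le C_0\eps$. Then the system with terminal cost $G$ has a unique solution on every horizon up to $\tau$. Moreover, on the horizon $\tau$ the map $U:\mu_0\mapsto p(0)$ satisfies
\begin{equation}\label{eq:block}
\osc U\le C_0\eps,\qquad\operatorname{Lip}U\le2M_\tau\delta+C_1\eps.
\end{equation}

To see this, take two solutions $(\mu,p)$ and $(\mu+m,p+v)$, possibly with different initial conditions. Step~1 gives the first bound in \eqref{eq:block} and shows that $|p|,|p+v|\le C\eps$. Hence
\[
|\dot m-V(\mu+m)+V(\mu)|\le C(\eps|m|+|v|),\qquad|\dot v+B(\mu)v|\le C\eps(|m|+|v|),
\]
and $|v|\le\delta|m|$ at the final time. Gronwall's lemma gives $\sup|v|\le C\delta\sup|m|$ and $\sup|m|\le C(|m(0)|+\sup|v|)$. For small $\delta_0$ we obtain
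\[
\sup|m|\le C|m(0)|,\qquad\sup|v|\le C\delta|m(0)|,
\]
which proves uniqueness.

We also have $|\mu(t)-\phi_t\mu_0|\le C\eps$. Let $\omega$ be a modulus of continuity of $A$. Variation of constants yields
\begin{align*}
|m(\tau)-\Phi_\tau(\mu_0)m(0)|&\le C\big[\delta+\omega(C\eps+C|m(0)|)\big]\,|m(0)|,\\
|v(0)-\Psi_\tau(\mu_0)^\top v(\tau)|&\le C_1\eps|m(0)|.
\end{align*}
If $\delta_0$ and $|m(0)|$ are small, the first right-hand side is at most $M_\tau|m(0)|$. Since $|\Psi_\tau|\le1$, it follows that $|v(0)|\le(2M_\tau\delta+C_1\eps)|m(0)|$. This local bound gives \eqref{eq:block} because $\calP$ is convex.

\emph{Step 3: iteration.} Starting from $U_0=\Pi g$, let $U_{n+1}$ be the map produced by Step~2 from $G=U_n$. This is possible as long as the Lipschitz constants stay below $\delta_0$. By induction, every solution on $[0,T]$ satisfies $p(T-n\tau)=U_n(\mu(T-n\tau))$. Two solutions with the same $\mu_0$ then agree on the first block, which may be shorter than $\tau$, and successively on all later blocks.

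If $\chi(b)<0$, choose $\tau$ with $M_\tau\le1/4$, and take $\delta=\delta_0$ and $\eps\le\min\{\delta_0,\delta_0/(2C_1)\}$. By \eqref{eq:block} the iteration never stops. This proves (ii) and (iv).

If $\chi(b)>0$, then $M_\tau\ge1$ and \eqref{eq:block} gives $\operatorname{Lip}U_n\le C\eps(2M_\tau)^n$. Hence
\[
\liminf_{\eps\to0}\frac{T_\eps}{\log(1/\eps)}\ge\frac{\tau}{\log(2M_\tau)},
\]
and we let $\tau\to\infty$.
\end{proof}

\subsection{Non-uniqueness Result}\label{sec:non}

We look for a second equilibrium near an uncontrolled trajectory. A cost that vanishes along this trajectory can respond only to displacements transversal to it, so we keep track of the direction of the flow.

Call $\mu$ \emph{aperiodic} if $t\mapsto\phi_t\mu$ is injective. Let $\calZ$ be the closure of the set of pairs $(\mu,V(\mu)/|V(\mu)|)$ with $\mu\in\calK$ aperiodic. A \emph{reference path} is a pair
\[
\mu(t)=\phi_t\mu_0,\qquad\xi(t)=\frac{\Phi_t(\mu_0)\xi_0}{|\Phi_t(\mu_0)\xi_0|},\qquad(\mu_0,\xi_0)\in\calZ.
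\]
If $V(\mu_0)\ne0$, then $\xi=V/|V|$ along the path. We write $m^\perp=m-\ip m\xi\xi$, and we evaluate $A$ and $B$ at $\mu(t)$. Unless indicated otherwise, the constants $c,C>0$ in this subsection depend only on $b$.

\begin{lemma}[Construction of two equilibria]\label{lem:real}
Let $h,k:[0,T]\to E$ be measurable, with $|h|,|k|\le\eps$. Suppose that, along a reference path, $(m,v)$ solves
\begin{equation}\label{eq:lin}
\dot m=Am-J(\mu,v)+h|m^\perp|,\qquad-\dot v=Bv+k|m^\perp|,\qquad m(0)=0,
\end{equation}
and that $|v(T)|<\eps|m(T)|$. Then there are data $(\tilde b,f,g)$ for which \eqref{eq:mfg} has two solutions on $[0,T]$ with the same initial condition. The maps $\tilde b-b$, $f$ and $g$ are smooth, with norms at most $C\eps$. In addition:
\begin{enumerate}
\item[(a)] if $h=0$, then $\tilde b=b$;
\item[(b)] if $k=0$ and $\ip{m(T)}{v(T)}>0$, then $f$ and $g$ are affine and strongly monotone.
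\end{enumerate}
When $h=k=0$, any trajectory in $\calK$ may serve as the reference path.
\end{lemma}

\begin{proof}
\emph{Step 1: the running data.} If $h=k=0$, take $f=0$ and $\tilde b=b$. Otherwise we argue as follows. For fixed $v(0)$, the solution of \eqref{eq:lin} depends continuously on $(\mu_0,\xi_0)$ and on $(h,k)\in L^1$, and the terminal inequalities are strict. We may thus assume that $\mu_0$ is aperiodic, that $\xi=V/|V|$, and that $h$ and $k$ are smooth.

The set $\mu([0,T])$ is now an embedded $C^2$ arc. Let $D$ be the distance to it. Each point $\mu'$ close to the arc has a unique nearest point $\mu(\sigma(\mu'))$, and $\sigma$ is Lipschitz. Put $D_\rho=\min\{D,(\rho-D)_+\}$ and
\[
f=k(\sigma)D_\rho,\qquad\tilde b(x,\cdot)=b(x,\cdot)-\frac{h_x(\sigma)}{d\,\mu_x(\sigma)}D_\rho.
\]
The function $D_\rho$ is $1$-Lipschitz and bounded by $\rho$. For small $\rho$ we therefore have $\tilde b>0$ and $\norm f,\norm{\tilde b-b}\le C\eps$.

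\emph{Step 2: two trajectories.} The pair $(\mu,0)$ solves the differential equations \eqref{eq:red} for these data. Let $(\mu^s,p^s)$ be their solution with initial value $(\mu_0,sv(0))$, where $s>0$ is small. By Gronwall's lemma, the quotients $(\mu^s-\mu,p^s)/s$ are uniformly bounded and uniformly Lipschitz. For $0<t<T$ we have $D(\mu(t)+z)=|z^\perp|+o(|z|)$. Since $J$ is homogeneous in $p$ and $N(p)=O(|p|^2)$, every limit point of the quotients as $s\downarrow0$ solves \eqref{eq:lin}, and so equals $(m,v)$. Fix $s$ so small that the terminal differences of the two trajectories satisfy the strict inequalities assumed for $(m(T),v(T))$.

\emph{Step 3: the terminal cost.} Keep the two initial values fixed. The inequalities persist under uniformly small changes of $f$ and $\tilde b$. We may therefore mollify $f$ and $\tilde b-b$, and in case (b) add to $f$ a small positive multiple of the identity. Let $(\mu^1,p^1)$ and $(\mu^1+\bar m,p^1+\bar v)$ be the resulting terminal values. We can ensure that $|p^1|\le\eps$. Define
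\[
g(\mu)=p^1+G(\mu-\mu^1),\qquad G=\frac{\ip{\bar m}{\bar v}I+\bar v\bar m^\top-\bar m\bar v^\top}{|\bar m|^2}.
\]
Then $G\bar m=\bar v$, so both trajectories satisfy the terminal condition. Also $|G|\le3\eps$, and the symmetric part of $G$ is $\ip{\bar m}{\bar v}|\bar m|^{-2}I$, which is positive definite in case (b).
\end{proof}

The next lemma turns uniqueness into an integral bound.

\begin{lemma}\label{lem:key}
Let $\eps,\theta\in(0,1]$ and $1\le T<T_\eps$. Along a reference path, let
\[
-\dot w=Bw,\qquad-\dot\ell=A^\top\ell,\qquad|w(T)|=|\ell(T)|=1,
\]
and let $m^0$ solve $\dot m^0=Am^0-J(\mu,w)$ with $m^0(0)=0$. Put $S_\theta=\{t\in[0,T]:|J(\mu,w)^\perp|\ge\theta|w|\}$. Then
\[
|m^0(T)|\le\frac C\eps,\qquad\int_{S_\theta}|\ell|\,|w|\,dt\le\frac{C_\theta}{\eps^2},
\]
where $C_\theta$ depends only on $b$ and $\theta$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:real} with $h=k=0$.

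For the second, let $c_0>0$ be small in terms of $b$, and set
\[
l=c_0\theta,\qquad\rho=l\theta/16,\qquad\eta=c_0\rho^2\eps,\qquad\psi(s)=\min\{1,(s/\rho-1)_+\}.
\]
Let $m$ solve $\dot m=Am-J(\mu,v)$, $m(0)=0$, with the Lipschitz feedback
\[
v=w+\eta\,\psi(|z|)\,|w|\,\frac{\ell}{|\ell|},\qquad z=\frac{m^\perp}{|w|}.
\]
From $\dot\xi=(A\xi)^\perp$ we get
\[
\frac d{dt}m^\perp=(Am^\perp)^\perp-\ip{m^\perp}{A\xi}\xi-J(\mu,v)^\perp.
\]
Hence
\begin{equation}\label{eq:z}
\big|\dot z+J(\mu,w/|w|)^\perp\big|\le C(|z|+\eta).
\end{equation}
In particular, $|\dot z|\le C$ wherever $|z|\le3\rho$.

It follows that $\dot v+Bv$ vanishes a.e.\ on $\{|z|\le\rho\}$ and is bounded by $C\eta|w|/\rho$ elsewhere. Thus $|\dot v+Bv|\le Cc_0\eps|m^\perp|$, and $(m,v)$ solves \eqref{eq:lin} with $h=0$ and $|k|\le Cc_0\eps$. Since $T<T_\eps$ and $|v(T)|\le2$, Lemma~\ref{lem:real} forces $|m(T)|\le C/\eps$.

On the other hand, \eqref{eq:Jmono} gives
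\[
\frac d{dt}\ip{\ell}{m^0-m}=\ip\ell{J(\mu,v)-J(\mu,w)}\ge c\eta\,\psi(|z|)\,|\ell|\,|w|.
\]
Integrating, we find
\begin{equation}\label{eq:psi}
\int_0^T\psi(|z|)\,|\ell|\,|w|\,dt\le C_\theta\eps^{-2}.
\end{equation}

Divide $[0,T]$ into intervals of length between $l$ and $2l$, and consider one that meets $S_\theta$. The function $J(\mu,w/|w|)^\perp$ is $C$-Lipschitz in time. Suppose that $|z|\le3\rho$ on the whole interval. By \eqref{eq:z}, $\dot z$ then stays within $\theta/2$ of a fixed vector of length at least $\theta$. So $z$ moves by at least $l\theta/2=8\rho$, a contradiction.

Therefore $|z|>3\rho$ somewhere in the interval, and $\psi(|z|)=1$ on a subinterval of length at least $c\rho$. The product $|\ell|\,|w|$ varies by a bounded factor on each interval. Summing over the intervals and using \eqref{eq:psi} proves the claim.
\end{proof}

To use this bound we need $S_\theta$ to be large. Away from rest points, this follows from the fact that $J(\mu,\cdot)$ is not odd.

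\begin{lemma}[Transversality]\label{lem:trans}
Let $\nu$ be an ergodic measure with $\lambda(\nu)>0$ that is not a Dirac mass. Then $V(\mu)\neq0$ and $(\mu,V(\mu)/|V(\mu)|)\in\calZ$ for $\nu$-a.e.\ $\mu$. Moreover, there are $\theta>0$ and an open set $O\subset\{V\neq0\}$ with $\nu(O)>0$ such that, with $\xi=V/|V|$,
\[
\max\big\{|J(\mu,w)^\perp|,|J(\mu,-w)^\perp|\big\}\ge\theta|w|\qquad\text{for all }\mu\in O,\ w\in E.
\]
\end{lemma}

\begin{proof}
By ergodicity, either $\nu$-a.e.\ point is aperiodic or $\nu$ is carried by a nontrivial periodic orbit. In the second case the orbit has a Floquet multiplier outside the unit circle. The points of its unstable manifold that are not on the orbit are aperiodic, and they accumulate at every point of the orbit. This proves the first assertion.

On the support of $\nu$ the semiflow is invertible. Choose there a non-uniform $\mu$, with $V(\mu)\ne0$, that is recurrent in both time directions. The function $q(t)=|\Pi\phi_t\mu|^2$ has a critical point at which $q>0$. Indeed, if $q'(0)>0$, recurrence prevents $q'>0$ on all of $[0,\infty)$, and we take the first zero of $q'$. If $q'(0)<0$, we argue backwards in time.

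We have found a point $\bar\mu$ of the support with $V(\bar\mu)\ne0$, $\Pi\bar\mu\ne0$ and $\Pi\bar\mu\perp V(\bar\mu)$. For $w\in E\setminus\{0\}$,
\[
\ip{J(\bar\mu,w)+J(\bar\mu,-w)}{\Pi\bar\mu}=\sum_{x<y}(\bar\mu_x-\bar\mu_y)^2|w_x-w_y|.
\]
If this sum vanished, we would have $\bar\mu_x=\bar\mu_y$ whenever $w_x\ne w_y$, and $\bar\mu$ would be uniform. Hence $J(\bar\mu,w)$ and $J(\bar\mu,-w)$ are not both parallel to $V(\bar\mu)$. By compactness of the unit sphere, we can take for $O$ a small neighbourhood of $\bar\mu$.
\end{proof}

\begin{proof}[Proof that (ii) implies (i), and of the upper bound in Theorem~\ref{thm:time}]
Assume that $\chi=\chi(b)\ge0$, and let $\nu$ attain the maximum in \eqref{eq:var}. Its exponents satisfy $\lambda\ge\gamma>0$. We shall find a function $I$ and a constant $C$, both independent of $\eps\le1$, such that
\begin{equation}\label{eq:I}
I(T)\le C\eps^{-2}\quad\text{for }1\le T<T_\eps,\qquad\lim_{T\to\infty}I(T)=\infty,\qquad\liminf_{T\to\infty}\frac{\log I(T)}T\ge\chi.
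\end{equation}
This shows that $T_\eps<\infty$ for every $\eps$, so that (ii) fails. When $\chi>0$ it also gives the upper bound.

\emph{Case 1: $\nu$ is not a Dirac mass.} In Lemma~\ref{lem:key} we have
\[
\ell(t)=\Phi_{T-t}(\mu(t))^\top\ell(T),\qquad w(t)=\Psi_{T-t}(\mu(t))^\top w(T).
\]
Let $\ell(T)$ and $w(T)$ range over an orthonormal basis of $E$, and apply the lemma to both $w$ and $-w$. By Lemma~\ref{lem:trans}, for $\nu$-a.e.\ $\mu$,
\[
\int_0^T\mathbf 1_O(\phi_t\mu)\,a_{T-t}(\phi_t\mu)\,dt\le C\eps^{-2}.
\]
Integrating against $\nu$ gives the first part of \eqref{eq:I} for
\[
I(T)=\int_0^T\!\!\int_Oa_t\,d\nu\,dt.
\]
The third part follows from Egorov's theorem, since $t^{-1}\log a_t\to\chi$ almost everywhere.

For the second part we adapt an argument of Datko \cite{Dat}. Suppose that $I$ is bounded. Then $Y(\mu)=\int_0^\infty a_t(\mu)\,dt$ is finite on an invariant set of positive measure, hence almost everywhere. The cocycle $L_t=\Phi_t\otimes\Psi_t$ has norm $a_t$. For $\zeta\in E\otimes E$, the function $y(t)=\int_t^\infty|L_s(\mu)\zeta|\,ds$ satisfies
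\[
c|L_t(\mu)\zeta|\le y(t)\le Y(\phi_t\mu)\,|L_t(\mu)\zeta|=-Y(\phi_t\mu)\,\dot y(t).
\]
Birkhoff's theorem now gives $\chi\le-\int Y^{-1}d\nu<0$, a contradiction.

\emph{Case 2: $\nu$ is the Dirac mass at a rest point $\mu^*$.} Now $A$ and $B$ are constant. The number $\lambda$ is the largest real part of an eigenvalue of $A$, and $Be=-\gamma e$ for some unit vector $e$. Take $w(t)=\exp(-\gamma(T-t))e$ and put $j=J(\mu^*,e)$, which is nonzero by \eqref{eq:Jmono}. Let $F$ be a minimal nonzero $A$-invariant subspace associated with an eigenvalue of real part $\lambda$. It is a line or a plane.

If $F=\R j$, then $m^0(T)=-j\int_0^T\exp(\chi t)\,dt$. By Lemma~\ref{lem:key}, this integral can serve as $I(T)$.

Otherwise, choose a unit vector $\xi_0\in F$ and write $\xi_0=A\xi_1$ with $\xi_1\in F$. The unstable manifold of $\mu^*$ contains aperiodic points $\mu^*+s\xi_1+o(s)$, at which $V=s\xi_0+o(s)$. Hence $(\mu^*,\xi_0)\in\calZ$. Along this reference path the line $\R\xi(t)$ is either fixed and different from $\R j$, or rotates periodically in $F$. For some $\theta>0$, therefore, $S_\theta=S\cap[0,T]$, where $S$ is a fixed periodic set of positive measure. Since $|\exp(tA)|\ge\exp(\lambda t)$, summing Lemma~\ref{lem:key} over a basis of vectors $\ell(T)$ gives \eqref{eq:I} with
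\[
I(T)=\int_{S\cap[0,T]}\exp(\chi(T-t))\,dt.\qedhere
\]
\end{proof}

\subsection{Monotone Costs}\label{sec:mono}

The remaining implication completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof that (iv) implies (i)]
Assume that $\chi\ge0$, let $\nu,\lambda,\gamma$ be as above, and fix a small $\eps>0$. In the first two cases we solve \eqref{eq:lin} with $k=0$ in such a way that, at the final time, $v$ is bounded and $\ip mv$ is arbitrarily large. Lemma~\ref{lem:real}(b) then shows that (iv) fails.

\emph{Case 1: $\nu$ is not a Dirac mass.} This forces $d\ge3$. Oseledets' theorem (see \cite{Arn}) provides a measurable $\Phi$-invariant family of nonzero subspaces $E^+(\mu)$ whose nonzero vectors $r$ satisfy $t^{-1}\log|\Phi_tr|\to\lambda$ as $t\to\pm\infty$. Since $\Phi_tV=V\circ\phi_t$ is bounded, $V\notin E^+$ almost everywhere. Let $\beta>0$ be the mean of the sine of the angle between $V$ and $E^+$.

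Fix a $\nu$-typical orbit $(\mu(t))_{t\in\R}$ and a solution of $\dot r=Ar$ with $r(0)\in E^+(\mu(0))$ and $|r(0)|=1$. By the theorems of Oseledets, Kingman and Birkhoff, as $T\to\infty$,
\begin{gather*}
\log|r(-T)|=-\lambda T+o(T),\qquad\log|\Psi_{T+1}(\mu(-T))|=-\gamma T+o(T),\\
\int_{-T}^0\frac{|r^\perp|}{|r|}\,dt\ge\beta T-o(T).
\end{gather*}
We work on $[-T,1]$, and let $T\to\infty$ through times at which $\mu(-T)\in O$. On $[-T,0]$ we shall make $m$ large and nearly parallel to $r$. On $[0,1]$ we shall turn it slightly towards $v$.

We first choose $h$ on $[0,1]$. Take a unit vector $e\perp r(1)$, let $-\dot\ell=A^\top\ell$ with $\ell(1)=e$, and put $h=\eps\ell/|\ell|$. The solutions $n_\pm$ of $\dot n=An+h|n^\perp|$ with $n_\pm(0)=\pm r(0)$ satisfy
\[
\ip{n_\pm(1)}e=\eps\int_0^1|\ell|\,|n_\pm^\perp|\,dt>0.
\]
Hence there is $c_1>0$ such that
\begin{equation}\label{eq:turn}
\ip{n_\pm(1)}{v(1)}\ge c_1
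\end{equation}
for both signs and for all $v(1)$ in a small ball around $e$.

Choose $v(1)$ in this ball so that the solution of $-\dot v=Bv$ satisfies $\log|v(-T)|\ge-\gamma T-o(T)$. Replacing $(v,h)$ by $(-v,-h)$ preserves \eqref{eq:turn}. By Lemma~\ref{lem:trans} we may thus assume that $|J(\mu,v)^\perp|\ge\theta|v|$ at time $-T$.

On $[-T,0]$, let $m^0$ and $m_\pm$ solve the first equation of \eqref{eq:lin}, starting from zero, with $h=0$ and $h=\pm\eps r/|r|$ respectively. Then $m_\pm=m^0\pm\alpha_\pm r$, where $\alpha_\pm(-T)=0$ and $\dot\alpha_\pm=\eps|m_\pm^\perp|/|r|$. For $\alpha=\alpha_++\alpha_-$ we have $m_+-m_-=\alpha r$, and so
\[
\dot\alpha\ge\eps\,\frac{|r^\perp|}{|r|}\,\alpha.
\]
Transversality gives $|m_\pm^\perp(-T+s)|\ge\theta s|v(-T)|/2$ for $0\le s\le s_0$, where $s_0>0$ does not depend on $T$. Thus $\log\alpha(-T+s_0)\ge\chi T-o(T)$, and
\[
\log\alpha(0)\ge(\chi+\eps\beta)T-o(T).
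\]
On the other hand,
\[
|m^0(0)|\le C\int_0^TM_t\,dt\le\exp(\chi T+o(T)).
\]
Choose the sign for which $\alpha_\pm(0)\ge\alpha(0)/2$, and continue $m=m_\pm$ to $[0,1]$ with the $h$ chosen there. Then $m/\alpha_\pm(0)-n_\pm\to0$ uniformly on $[0,1]$. By \eqref{eq:turn}, $\ip{m(1)}{v(1)}\to+\infty$.

\emph{Case 2: $\nu$ is a Dirac mass at $\mu^*$, and $d\ge3$.} Adding to $b$ a small affine map that vanishes at $\mu^*$ preserves the rest point and $B(\mu^*)$. It can produce any small change of $A=A(\mu^*)$. We may thus assume that $A$ has, up to complex conjugation, only one eigenvalue $\zeta$ of maximal real part, that $\zeta$ is simple, and that $\operatorname{Re}\zeta>\gamma$. Let $r$ and $\ell$ be right and left eigenvectors with $\ell^\top r=1$. They too can be perturbed, by conjugating $A$ with matrices close to the identity.

Let $P$ be the orthogonal projection onto the top eigenspace of $B$. With $h=k=0$ and $v(T)=e\in E$, we have
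\[
m(T)=-\int_0^T\exp(tA)\,J\big(\mu^*,\exp(tB)e\big)\,dt.
\]
Put $Q(e)=(e^\top r)\,\ell^\top J(\mu^*,Pe)$. Since $\exp(\gamma t)\exp(tB)e\to Pe$,
\[
\ip{m(T)}e=-c_2\operatorname{Re}\frac{Q(e)\exp((\zeta-\gamma)T)}{\zeta-\gamma}+o\big(\exp((\operatorname{Re}\zeta-\gamma)T)\big),
\]
where $c_2=1$ if $\zeta$ is real and $c_2=2$ otherwise.

If $\zeta$ is not real, fix $e$ with $Pe\ne0$ and arrange that $Q(e)\ne0$. Then $\ip{m(T)}e\to+\infty$ along a suitable sequence of horizons.

If $\zeta$ is real, we use $\dim E\ge2$. Perturb $r$ so that some $e_0\perp r$ has $Pe_0\ne0$. Then, keeping $r$ fixed, perturb $\ell$ so that $\ell^\top J(\mu^*,Pe_0)\ne0$. There is now an $e$ near $e_0$ with $Q(e)<0$, and again $\ip{m(T)}e\to+\infty$.

\emph{Case 3: $d=2$.} Here $\nu$ is a Dirac mass at some $\mu^*$. Identify $E$ with $\R$, so that $B=-b(1,\cdot)-b(2,\cdot)$. After a small affine change of $b$ we have $A(\mu^*)>\gamma$ and $B'(\mu^*)\ne0$.

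Take a small $\bar p$ with $B'(\mu^*)\bar p<0$. As $A(\mu^*)\neq0$, there is $\bar\mu$ near $\mu^*$ with $V(\bar\mu)=J(\bar\mu,\bar p)$. For the small constant cost $f=N(\bar p)-B(\bar\mu)\bar p$, the pair $(\bar\mu,\bar p)$ is a rest point of \eqref{eq:red}. The system is $C^1$ near it, with linearisation
\[
\dot m=\lambda'm-cv,\qquad\dot v=\delta m+\gamma'v,\qquad\delta=-B'(\bar\mu)\bar p>0.
\]
Here $c>0$ is bounded, and $(\lambda',\gamma',\delta)\to(A(\mu^*),\gamma,0)$ as $\bar p\to0$.

For small $\bar p$ the eigenvalues are real, and the larger one, $\zeta$, is close to $A(\mu^*)$. The vector $(0,1)$ is not an eigenvector. The solution starting from it therefore satisfies
\[
v/m\to\delta/(\zeta-\gamma')\in(0,\eps).
\]
Fix a large $T$. The trajectories of \eqref{eq:red} starting from $(\bar\mu,\bar p)$ and from $(\bar\mu,\bar p+s)$, with $s$ small, have terminal differences with $0<\bar v/\bar m<\eps$. Step~3 of the proof of Lemma~\ref{lem:real} turns them into two equilibria for small, affine, strongly monotone costs.
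\end{proof}

\begin{remark}\label{rem:two}
The perturbation of $b$ cannot be removed from (iv) in general. Let $d=2$ and let $b(1,\cdot)+b(2,\cdot)$ be constant. This allows $\chi(b)>0$, since $V'$ can be arbitrarily large at a rest point. For monotone $f$, the difference of two solutions satisfies $\dot m=c_1m-c_2v$ and $\dot v=c_3v-c_4m$, with bounded coefficients, $c_4\ge0$, and $c_2>0$ for $t>0$. If $m(0)=0$ and $v(0)\ne0$, then $m(T)v(T)<0$, which is impossible for monotone $g$.
\end{remark}

\subsection{Exponent Estimates}\label{sec:exp}

We first give two conditions that place no bound on the Lipschitz constant of $b$. The second involves the weight that appears in Assumption (A3) of \cite{CDF}.

\begin{corollary}\label{cor}
Let $b$ be a positive $C^1$ rate.
\begin{enumerate}
\item[(a)] If the flux $\mu\mapsto(\mu_xb(x,\mu))_x$ is monotone, then (i)--(iv) hold. This covers $b(x,\mu)=\beta_x(\mu_x)$ whenever $s\beta_x(s)$ is nondecreasing.
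\item[(b)] The rate $b(x,\mu)+c\prod_{z\ne x}\mu_z$ has the same uncontrolled flow as $b$, and it satisfies (i)--(iv) for all large $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $\ip{Am}m\le0$, so $|\Phi_t|\le1$ and $\chi(b)\le-\kappa d$.

In (b) the added flux $c\prod_z\mu_z$ does not depend on $x$, so $V$ is unchanged. The weight is bounded below on $\calK$. Hence $\gamma(\nu)\to\infty$ uniformly in $\nu$ as $c\to\infty$, while $\lambda(\nu)\le\max|A|$. We conclude by \eqref{eq:var}.
\end{proof}

By (b), every uncontrolled flow that the model can produce is compatible with uniqueness, however unstable it is.

We finally treat the example of \cite[Remark~1]{CDF}, with a constant rate added:
\[
b_\kappa(x,\mu)=\kappa+\Big(\prod_{z\ne x}\mu_z\Big)^2,\qquad\kappa>0.
\]
Let $r_1>1$ solve $r-1/r=2d/(d-1)$, and let $r_l=1+\sqrt2$ for $l\ge2$. Define $\kappa_2=0$ and
\[
K_l(r)=\frac{r^{2l-1}}{(d-l+lr)^{2d-2}},\qquad\kappa_d=\max_{1\le l\le d-2}K_l(r_l)\quad\text{for }d\ge3.
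\]

\begin{theorem}\label{thm:example}
For $\kappa>0$, the rate $b_\kappa$ satisfies (i)--(iv) if and only if $\kappa>\kappa_d$.
\end{theorem}

\begin{proof}
Put $\pi=\prod_z\mu_z$ and $W=\frac12(\kappa|\mu|^2+\pi^2)$. Then $V=-d\,\Pi\nabla W$, so every ergodic measure is a Dirac mass at an interior rest point. Both $A$ and $B$ are symmetric on $E$, with
\begin{align*}
\ip{Am}m&=-d\Big[\kappa|m|^2+2\pi^2\Big(\sum_x\frac{m_x}{\mu_x}\Big)^2-\pi^2\sum_x\frac{m_x^2}{\mu_x^2}\Big],\\
\ip{Bm}m&=-d\Big[\kappa|m|^2+\pi^2\sum_x\frac{m_x^2}{\mu_x^2}\Big].
\end{align*}
At the uniform distribution both are scalar, and $\lambda-\gamma=-2\kappa d<0$.

At any other rest point, $\kappa\mu_x+\pi^2/\mu_x$ does not depend on $x$. The coordinates therefore take two values $s$ and $rs$, where $r>1$ and $\pi^2=\kappa rs^2$. Suppose that $l$ coordinates are large and $k=d-l$ are small. Then $s=1/(k+lr)$, and the condition for a rest point is exactly $\kappa=K_l(r)$.

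Put $q=(lr+k/r)/d$, which lies between $1/r$ and $r$. The operators $A$ and $B$ are scalar on each of three subspaces that span $E$:
\[
\begin{array}{l|c|c|c}
\text{vectors of }E&\text{dimension}&A/(\kappa d)&B/(\kappa d)\\\hline
\text{supported on the small coordinates}&k-1&r-1&-1-r\\
\text{supported on the large coordinates}&l-1&1/r-1&-1-1/r\\
\text{constant on each group}&1&q-1-\frac{2kl(r-1)^2}{rd}&-1-q
\end{array}
\]
If $k=1$, then
\[
\frac{\lambda-\gamma}{\kappa d}\le-2+\frac ld\Big(4-r-\frac3r\Big)_+<0.
\]
This settles the case $d=2$.

If $k\ge2$, then $\lambda=\kappa d(r-1)$. Also $\gamma=\kappa d(1+1/r)$ for $l\ge2$, and $\gamma=\kappa d(1+q)$ for $l=1$. In both cases $\lambda\ge\gamma$ if and only if $r\ge r_l$.

The function $K_l$ decreases to zero on $r\ge\frac{(2l-1)k}{(2k-1)l}$, and this number is less than $4/3<r_l$. So a rest point with $l$ large coordinates and $\lambda\ge\gamma$ exists if and only if $\kappa\le K_l(r_l)$. The result follows from \eqref{eq:var}.
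\end{proof}

\begin{remark}
For three states, $r_1=(3+\sqrt{13})/2$ and $\kappa_3=r_1/(2+r_1)^4\approx0.00418$. The uniform distribution is unstable for $\kappa<1/81\approx0.01235$, and then $W$ has at least three minimisers, which are stable rest points. For $\kappa_3<\kappa<1/81$, the uncontrolled population thus has several stable states, and yet the game with small costs has a unique equilibrium on every horizon.
\end{remark}

\section{Conclusion}\label{sec:concl}

For positive $C^1$ rates and quadratic control cost, the sign of $\chi(b)$ decides whether a strong interaction gives uniqueness on all horizons, uniformly over bounded sets of Lipschitz costs. The population may be unstable, as long as a single player forgets its state faster than perturbations of the population grow.

Three questions remain open. The first is the exact constant in Theorem~\ref{thm:time}. The second is whether, for $d\ge3$, the perturbation of $b$ can be removed from (iv); Remark~\ref{rem:two} shows that it cannot for $d=2$. The third is what form the criterion takes when $b$ may vanish on the boundary of the simplex.

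\end{document}
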